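# Asymptotic Normality of the Continuous Dynamic Robbins-Monro Procedure from One Lyapunov Inequality

Claude

*Autonomous unpublished manuscript*

Dupač's theorem on the asymptotic normality of the multidimensional continuous dynamic Robbins-Monro procedure is derived from one Lyapunov inequality. The assumptions are his: a dissipative regression function differentiable at its zero, noise of at most linear growth having a limit there, and a slow trend. For gains $at^{-\alpha}$, $0<\alpha<1$, the proof shows that the normalized error approaches a Gaussian process in the mean square.

**1.** The dynamic Robbins-Monro procedure follows the moving zero of a regression function observed with noise. For continuous time, its asymptotic normality is the main result of Dupač [1, Theorem 3]. His proof, modelled on Nevel'son and Has'minskij [8], rests on a theorem on almost sure convergence. It passes to an equation with modified coefficients, estimates the rate of decay of the second moment, treats separately four integrals arising from variation of constants, and returns to the original equation. Several of these steps are referred to another paper.

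Later proofs for related discrete procedures also go in stages. Kushner and Yin [6, Chapter 10] establish tightness and then weak convergence of the trajectories. Lelong [7] uses almost sure convergence, a localized moment bound and variation of constants. Haque, Wang, Zhang and Maguluri [4] and Kong and Srikant [5] compare the procedure with a linear one driven by the same noise. They obtain rates of convergence, using prior moment bounds and a globally Lipschitz regression function.

We also compare the normalized error $Y$ with a linear process $U$ driven by the same noise. The obstacle to a direct estimate of $|Y-U|^2$ is its mixed term, since the assumptions of [1] put no bound on the growth of the regression function. We therefore cut off the mixed term for large $Y$ and keep the two squares. The resulting function satisfies a Lyapunov inequality on the whole space, and the theorem follows by Itô's formula. Almost sure convergence, tightness and a prior rate for the moments are not needed, and the equation is not modified.

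**2.** We write $E_l$ for the $l$-dimensional Euclidean space. The assumptions are those of [1], with the same numbering, except that [1] requires $\alpha>1/2$ in (xi).

(i) The functions $R^0,\sigma_1^0,\dots,\sigma_k^0:[t_0,\infty)\times E_l\to E_l$ are continuous, and $t_0>0$.

(ii) On each bounded set, they satisfy a Lipschitz condition in $x$.

(iii) $R^0(t,x)=0$ if and only if $x=0$.

(iv) $(CR^0(t,x),x)\le-\lambda(Cx,x)$ everywhere, for some symmetric positive definite $C$ and some $\lambda>0$.

(v) $\sum_r|\sigma_r^0(t,x)|\le K(1+|x|)$ everywhere, for some $K$.

(vi) $(\xi_1,\dots,\xi_k)$ is a standard Wiener process with respect to a filtration $\{\mathcal F_t\}$.

(vii) The moving zero satisfies $\theta'(t)=Q(t)\theta(t)+q(t)$, with a continuous matrix $Q$ and a continuous vector $q$.

(viii) $R(t,x)=R^0(t,x-\theta(t))$ and $\sigma_r(t,x)=\sigma_r^0(t,x-\theta(t))$.

(ix) The gain $a(t)$ is positive.

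(x) The procedure $X^x(t)$ starts from a point $x\in E_l$ at time $t_0$ and is the regular (non-exploding) solution of
$$dX=Q(t)X\,dt+a(t)\Big(R(t,X)\,dt+\sum_r\sigma_r(t,X)\,d\xi_r\Big).$$

(xi) $a(t)=at^{-\alpha}$, where $a>0$ and $0<\alpha<1$.

(xii) $t^\alpha Q(t)\to0$ as $t\to\infty$, and $t^{3\alpha/2}q(t)$ is bounded.

(xiii) $R^0(t,x)=Bx+o(|x|)$ as $x\to0$, uniformly in $t$, and the spectrum of $B$ lies in the open left half-plane.

(xiv) $\sigma_r^0(t,x)\to s_r$ as $t\to\infty$, $x\to0$.

(xv) $t^{3\alpha/2}q(t)\to q_\infty$ as $t\to\infty$.

**Theorem.** *Let (i)–(xv) hold. As $t\to\infty$, the distribution of $Y(t)=t^{\alpha/2}(X^x(t)-\theta(t))$ tends to the normal distribution with mean and covariance matrix*
$$m=a^{-1}B^{-1}q_\infty,\qquad \Sigma=a\int_0^\infty e^{Bv}Se^{B^Tv}\,dv,\qquad\text{where } S=\sum_r s_rs_r^T .$$
*Moreover, $E|Y(t)-U(t)|^2\to0$ for a Gaussian process $U(t)$ with mean $m$ and with covariance matrix tending to $\Sigma$.*

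**Remark.** For $1/2<\alpha<1$, the first assertion is Theorem 3 of [1]. The second implies that the mean and the covariance matrix of $Y(t)$ converge as well. The smaller values of $\alpha$ admit faster unknown trends. For instance, if $Q=0$ and $\theta(t)=t^\beta h$ with $h\in E_l$ and $1/4\le\beta<1$, then (xii) and (xv) hold for $\alpha=2(1-\beta)/3\le1/2$, with $q_\infty=\beta h$.

**3. Proof of the Theorem.** Put $\langle x,y\rangle=(Cx,y)$, and from now on let $|\cdot|$ be the corresponding norm. This change of norm affects only the constants in the assumptions. The letters $K,K_1$ denote positive constants which may vary from line to line, but never depend on $t$, on the points $y,u$, or on the parameter $N$ introduced below.

By (vii), (viii), (x) and (xi),
$$dY=a(t)\,b(t,Y)\,dt+\sqrt{a(t)}\sum_r c_r(t,Y)\,d\xi_r,\tag{1}$$
where
$$b(t,y)=t^{\alpha/2}R^0(t,t^{-\alpha/2}y)+a^{-1}\Big(t^\alpha Q(t)+\frac\alpha2t^{\alpha-1}I\Big)y-a^{-1}t^{3\alpha/2}q(t),$$
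$$c_r(t,y)=\sqrt a\,\sigma_r^0(t,t^{-\alpha/2}y).$$
By (xi)–(xv), as $t\to\infty$,
$$b(t,y)\to\bar b(y)=B(y-m),\qquad c_r(t,y)\to\bar c_r=\sqrt a\,s_r,\tag{2}$$
uniformly for $y$ in bounded sets.

Let $U$ solve (1) with $\bar b,\bar c_r$ in place of $b,c_r$, with the same $\xi_r$, and with $U(t_0)=m$. Writing $A(t)=\int_{t_0}^ta(v)\,dv$, we have
$$U(t)=m+\sum_r\int_{t_0}^te^{B(A(t)-A(v))}\,\bar c_r\sqrt{a(v)}\,d\xi_r(v).$$
Thus $U$ is Gaussian with mean $m$. Its covariance matrix $a\int_0^{A(t)}e^{Bv}Se^{B^Tv}dv$ tends to $\Sigma$, because $A(t)\to\infty$. In particular, $E(1+|U(t)|)^4\le K$. It remains to prove that $E|Y(t)-U(t)|^2\to0$.

For a smooth function $W(y,u)$, the process $W_t=W(Y(t),U(t))$ has drift $a(t)LW$, where
$$LW=W'[(b,\bar b)]+\frac12\sum_rW''[(c_r,\bar c_r),(c_r,\bar c_r)].$$
Here $W',W''$ are the first and second differentials, $b,c_r$ are evaluated at $(t,y)$, and $\bar b$ at $u$.

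We recall the usual Lyapunov estimate. Let $W\ge0$ and $EW_{t_1}<\infty$. Suppose that $LW+\mu W\le\psi(u)$ for $t\ge t_1$, where $\mu$ is real, $\psi\ge0$ and $E\psi(U(t))\le\kappa$. Then
$$e^{\mu A(t)}EW_t\le e^{\mu A(t_1)}EW_{t_1}+\kappa\int_{A(t_1)}^{A(t)}e^{\mu v}\,dv,\qquad t\ge t_1.\tag{3}$$
To see this, apply Itô's formula to $e^{\mu A(t)}W_t$, stopped at the first time from $t_1$ on at which $|Y|+|U|\ge n$. The stopped stochastic integral has mean zero, and Fatou's lemma gives (3) as $n\to\infty$.

Assumption (iv) will be used through two consequences. Replacing $x$ by $\eta x$ in (iv), dividing by $\eta^2$ and letting $\eta\to0$, we get
$$\langle Bx,x\rangle\le-\lambda|x|^2.\tag{4}$$
Further, (iv), (v) and (xii) give, for all $t\ge t_0$,
$$L|y|^2=2\langle b,y\rangle+\sum_r|c_r|^2\le(-2\lambda+\varepsilon(t))|y|^2+K(1+|y|),\tag{5}$$
where $\varepsilon(t)$ is bounded and tends to $0$. In particular $L(1+|y|^2)\le K(1+|y|^2)$. Hence $E|Y(t)|^2$ is finite for each $t$, by (3) with $t_1=t_0$, $\mu=-K$, $\psi=0$.

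Now fix a smooth function $\chi:E_l\to[0,1]$ equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. For $N\ge1$, put
$$g(y)=\chi(y/N)\,y,\qquad V(y,u)=|y|^2-2\langle g(y),u\rangle+|u|^2.\tag{6}$$
We have $|g(y)|\le|y|$ and, by scaling, $|g'|+|g''|\le K$. At each point, $V$ is a convex combination of $|y-u|^2$ and $|y|^2+|u|^2$, so that
$$\tfrac12|y-u|^2\le V(y,u)\le2(|y|^2+|u|^2).\tag{7}$$
By (2), we can choose $t_N$ such that, for $t\ge t_N$,
$$\varepsilon(t)\le\frac\lambda2,\qquad \sup_{|y|\le2N}\Big(|b(t,y)-\bar b(y)|^2+\sum_r|c_r(t,y)-\bar c_r|^2\Big)\le N^{-2}.\tag{8}$$
We claim that
$$LV+\lambda V\le KN^{-2}(1+|u|)^4\qquad\text{for all } y,u\in E_l,\ t\ge t_N.\tag{9}$$

In the region $|y|<N$ we have $V=|y-u|^2$. Therefore, by (4) and (8),
$$\begin{aligned}LV&=2\langle B(y-u),y-u\rangle+2\langle b(t,y)-\bar b(y),y-u\rangle+\sum_r|c_r-\bar c_r|^2\\&\le-2\lambda V+2N^{-1}\sqrt V+N^{-2}\le-\lambda V+(1+\lambda^{-1})N^{-2}.\end{aligned}$$

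In the region $|y|\ge N$, write $w=1+|u|$. The mixed term of $V$ gives
$$L\langle g(y),u\rangle=\Big\langle g'b+\frac12\sum_rg''[c_r,c_r],\,u\Big\rangle+\langle g,\bar b(u)\rangle+\sum_r\langle g'c_r,\bar c_r\rangle .$$
This vanishes for $|y|>2N$. For $N\le|y|\le2N$, we have $|b|\le K|y|$ and $|c_r|\le K$, by (8) and $|y|\ge1$. In either case, $|(L+\lambda)\langle g(y),u\rangle|\le K|y|w$. For the two squares, (5) and (8) give $(L+\lambda)|y|^2\le-\frac\lambda2|y|^2+K|y|$, while $(L+\lambda)|u|^2\le Kw^2$ because $\bar b$ is affine. Adding these bounds and using the arithmetic-geometric mean inequality twice, we obtain
$$LV+\lambda V\le-\frac\lambda2|y|^2+K|y|w+Kw^2\le K_1w^2-\frac\lambda4|y|^2\le\frac{K_1^2w^4}{\lambda|y|^2}\le\frac{K_1^2w^4}{\lambda N^2}.$$
This proves (9).

Apply (3) with $W=V$, $\mu=\lambda$, $t_1=t_N$ and $\kappa=KN^{-2}$; the initial expectation is finite by (7). Since $A(t)\to\infty$, it follows that
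$$\limsup_{t\to\infty}E|Y(t)-U(t)|^2\le2\limsup_{t\to\infty}EV(Y(t),U(t))\le KN^{-2}.$$
As $N$ is arbitrary, the Theorem is proved. ∎

Estimates of the type (3) are the basic tool of [8] and [1]. The Ornstein-Uhlenbeck approximation of the normalized error is classical [6], and comparison under the same noise is used in [4], [5]. Combining a distance that contracts in a bounded region with a Lyapunov function that acts outside it is familiar from proofs of Harris' ergodic theorem; see Hairer and Mattingly [3] and Eberle, Guillin and Zimmer [2]. What the present note adds is the function (6) and the inequality (9).
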